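\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DA}{\mathcal{D}^{\mathrm A}}
\newcommand{\DP}{\mathcal{D}^{\mathrm P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Moment Pooling: AdamPM Keeps Half of Adam's Small-Step
Progress on Noiseless Convex Losses, and Half Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamPM saves memory by averaging Adam's second moments over groups of $s$
coordinates, and it is designed to run with hyperparameters tuned for Adam.
The evidence that this works is experimental, and its proposed explanation is
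that neighboring second moments are similar. We determine how much of Adam's
loss decrease AdamPM can be guaranteed to keep on smooth Lipschitz convex
losses when steps are small. With exact gradients, and up to an additive term
proportional to the stabilizer $\epsilon$, the decrease of AdamPM is between
$1/2$ and $1+\sqrt s$ times that of Adam. We construct logistic regression
problems that approach each endpoint as the number of groups grows. The factor
$1/2$ is approached even if only one pair of coordinates is pooled and the
pooled preconditioner stays arbitrarily close to the elementwise one at every
step. Multiplying the learning rates by $\lambda$ changes the sharp factor to
$\lambda/(1+\lambda)$. For losses that separate over the groups, the factor
improves to $1-\frac12e^{-3/2}\approx0.888$, which is sharp for $s\ge5$.
Finally, suppose the noise is bounded, has fixed variances, and has a pooled
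standard deviation at most $\rho$ times that of any coordinate in the group.
As the steps shrink and then $\beta_2\to1$, the worst-case factor lies between
$1/(\rho+5/2)$ and $1/\rho$.
\end{abstract}

\section{Introduction}

Adam~\citep{kingma} stores one second moment for every parameter. Several
recent optimizers reduce this cost by sharing a statistic among many
parameters~\citep{adammini,kalra,foam}. AdamPM~\citep{adampm} does so by
averaging over groups of $s$ adjacent entries, without using any information
about the model.

A main attraction of AdamPM is that it needs no new tuning. \citet{adampm} run
it with Adam's learning rates and obtain nearly the same loss curves. They
explain the agreement by local similarity: pooling barely changes the
preconditioner, and the measured cosine similarities are mostly above $0.993$.
They also prove a stationarity bound that does not depend on $s$.

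However, two optimizers can obey the same upper bound and still behave very
differently on a given problem. A user who has tuned Adam needs a comparison
with what Adam actually achieved. We therefore ask:

\textit{If AdamPM is given Adam's loss, initial point and learning-rate
schedule, what fraction of Adam's loss decrease must it achieve, and does
local similarity raise that fraction?}

We answer this question for smooth Lipschitz convex losses and small steps.
Table~\ref{tab:summary} collects the constants. Our contributions are the
following.

\begin{itemize}
\item With exact gradients, we prove that the ratio of AdamPM's decrease to
Adam's lies in $[1/2,\,1+\sqrt s]$, up to explicit errors from the step size
and the stabilizer. Our main construction shows that neither endpoint can be
improved when the number of groups is unrestricted, even for logistic
regression. At the lower endpoint, pooling a single pair of nearly equal
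second moments costs as much as the worst possible pooling. Local similarity
therefore does not improve the guarantee, and no fixed multiple of Adam's
learning rates guarantees Adam's full decrease.
\item We identify two properties that do affect the guarantee. The first is
coupling between groups. With exact gradients and no coupling, the constant is
$1-\frac12e^{-3/2}$, and it is sharp for $s\ge5$. The second is the spread
$\rho$ of the noise levels within a group. For bounded noise with fixed
variances, in the limit of small steps and then $\beta_2\to1$, Adam's
worst-case advantage is a factor between $\rho$ and $\rho+5/2$. This guarantee
holds at every signal-to-noise ratio.
\end{itemize}

\begin{table}[t]
\centering
\caption{Ratio of AdamPM's loss decrease to Adam's on convex losses in the
small-step limit. The first four rows use exact gradients, and their
guarantees omit an additive term proportional to $\epsilon$. The last row also
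takes $\beta_2\to1$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Setting & Guarantee & Approached by examples\\
\midrule
Same schedule, worst case & $\ge1/2$ & $1/2$\\
Schedule multiplied by $\lambda$ & $\ge\lambda/(1+\lambda)$ & $\lambda/(1+\lambda)$\\
Same schedule, best case & $\le1+\sqrt s$ & $1+\sqrt s$\\
Loss separable over groups & $\ge1-\frac12e^{-3/2}$ & $1-\frac12e^{-3/2}$ for $s\ge5$\\
Noise with spread $\rho$ & $\ge1/(\rho+5/2)$ & $1/\rho$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Our results are connected to work on shared moments, counterexamples for Adam,
steepest descent, and continuous-time limits.

\textbf{Shared second moments.}
Adam-mini~\citep{adammini} chooses its groups from the block structure of the
Hessian, and \citet{kalra} study empirically when second moments can be
compressed. On the theoretical side, \citet{xie-linf} bound the convergence
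rate of blockwise Adam for an arbitrary partition. \citet{foam} and
\citet{adampm} give stationarity bounds of the same order as their bounds for
Adam. Each of these results bounds one optimizer in terms of problem
constants. We compare the two runs on the same problem, and we know of no
earlier sharp bound of this kind.

\textbf{Counterexamples for Adam.}
\citet{reddi}, \citet{zhang26} and \citet{heilman} construct problems on which
Adam fails to converge. Their examples use losses that change from step to
step. Our main example has one fixed loss and exact gradients. The convergence
results of \citet{adampm} apply to both optimizers on it, and the separation
concerns what they achieve within a given schedule.

\textbf{Steepest descent.}
\citet[Lemma~4.2]{zhangyu} bound the gap between a boosting iterate and an
arbitrary reference point in terms of the total step size.
\citet[Section~4.1]{xieli} show that Adam's average speed in each coordinate
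is essentially at most one when $\beta_1\le\beta_2$.
Theorem~\ref{thm:half} adapts and combines these two arguments, with one
optimizer's endpoint as the reference point for the other. Our example shows
that this comparison is tight, although the reference point is produced by an
almost identical algorithm.

\textbf{Continuous-time limits.}
Differential equations for Adam were derived by \citet{barakat} and
\citet{ma}. We use a standard limit of this kind and include its proof for
pooled moments. \citet{manselli} and \citet{gupta} bound the total length of
gradient curves. Our separable result instead bounds the loss that remains
after a prescribed length.

\section{Methodology}

Section~\ref{sec:optimizers} recalls the two optimizers, and
Section~\ref{sec:similarity} defines local similarity.
Section~\ref{sec:flow} gives the small-step limit. The guarantees are stated
in Section~\ref{sec:analysis}.

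\subsection{Adam and AdamPM}
\label{sec:optimizers}

Throughout, $f:\R^d\to\R$ is convex and $L$-smooth, with $\|\nabla f\|_2\le C$.
The coordinates are partitioned into fixed groups of size at most $s$. For a
group $I$, write
\[
\ip{u}{v}_I=\frac1{|I|}\sum_{i\in I}u_iv_i,\qquad |v|_I=\ip{v}{v}_I^{1/2}.
\]
Let $P$ replace each entry of a vector by the mean over its group. Given
$W_1$, $M_0=V_0=0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, AdamPM computes
\begin{equation}
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t, &
\widehat M_t&=M_t/(1-\beta_1^t),\\
V_t&=\beta_2V_{t-1}+(1-\beta_2)P(G_t^{\odot2}), &
\widehat V_t&=V_t/(1-\beta_2^t),\\
U_t&=\widehat M_t\big/\bigl(\widehat V_t^{1/2}+\epsilon\bigr), &
W_{t+1}&=W_t-\eta_tU_t.
\end{aligned}
\label{eq:update}
\end{equation}
Adam is the case of singleton groups.

The gradients are \emph{exact} if $G_t=\nabla f(W_t)$. They are \emph{noisy}
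if $G_t=\nabla f(W_t)+\xi_t$, where $\xi_t$ is uniformly bounded and, given the
past, has mean zero and fixed coordinate variances
$\sigma_1^2,\dots,\sigma_d^2$. Exact gradients correspond to $\sigma=0$.

A schedule is a deterministic sequence $\eta_1,\dots,\eta_T>0$. Its
\emph{budget} is $\sum_t\eta_t$ and its \emph{peak} is $\max_t\eta_t$. It is
\emph{unimodal} if it is first nondecreasing and then nonincreasing. This
includes both $\eta_0/\sqrt t$ and cosine decay with warmup. The
\emph{progress} of a run is $f(W_1)-f(W_{T+1})$. We denote it by
$D^{\mathrm A}$ for Adam and $D^{\mathrm P}$ for AdamPM. The two runs always
share $f$, $W_1$, $\beta_1$, $\beta_2$ and $\epsilon$.

\subsection{Local Similarity}
\label{sec:similarity}

\citet{adampm} compare the preconditioners obtained with and without pooling.
We use a stronger, entrywise form of their criterion. From the gradients of
one run, compute $1/(\widehat V_t^{1/2}+\epsilon)$ both with and without $P$.
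The run is \emph{$\delta$-similar} if the ratio of the pooled entry to the
unpooled entry lies in $[1-\delta,1+\delta]$ at every step and in every
coordinate.

In such a run, the two preconditioners have relative error at most $\delta$
and cosine similarity at least $\sqrt{1-\delta^2}$. The same holds for the two
updates. Already $\delta=0.1$ gives a cosine above $0.994$.

\subsection{The Small-Step Limit}
\label{sec:flow}

The \emph{flow} of an optimizer is the solution of
\begin{equation}
\dot w_i=-\frac{\partial_if(w)}{\sqrt{|\nabla f(w)|_I^2+|\sigma|_I^2}+\epsilon}
\quad(i\in I),\qquad w(0)=W_1.
\label{eq:flow}
\end{equation}
The right-hand side is bounded and Lipschitz, so the solution is unique. We
write $w^{\mathrm A}$ and $w^{\mathrm P}$ for the two flows, and set
$\DA(\tau)=f(W_1)-f(w^{\mathrm A}(\tau))$ and
$\DP(\tau)=f(W_1)-f(w^{\mathrm P}(\tau))$.

\begin{lemma}[Small-step limit]
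\label{lem:flow}
Fix $B>0$ and let $\tau_t=\sum_{j<t}\eta_j$. Uniformly over schedules with
budget at most $B$ and peak at most $\eta$,
\[
\limsup_{\eta\to0}\ \max_{t\le T+1}\E\|W_t-w(\tau_t)\|_2\le K(1-\beta_2)^{1/4},
\]
where $K$ does not depend on $\beta_2$. With exact gradients one can take $K=0$.
\end{lemma}

With exact gradients, $\DA(B)$ and $\DP(B)$ are therefore the limits of
$D^{\mathrm A}$ and $D^{\mathrm P}$ at budget $B$, for all fixed decay rates.
With noise, they are the limits of the expected progress as $\eta\to0$ and
then $\beta_2\to1$.

\subsection{Progress Analysis}
\label{sec:analysis}

The first guarantee holds at finite step sizes and needs no similarity.

\begin{theorem}[Two-sided comparison]
\label{thm:half}
Assume exact gradients and $\beta_1\le\beta_2$. Let Adam and AdamPM use
unimodal schedules with budgets $B_{\mathrm A}$ and $B_{\mathrm P}$ and peaks
at most $\eta$. Define
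\[
\nu=\frac1{1-\beta_2},\qquad
\omega=\frac{\nu\eta}{2}\log\Bigl(1+\frac{\nu C^2}{\epsilon^2}\Bigr),\qquad
\mathcal E=d\,(\epsilon+5\nu^2L\eta).
\]
Then
\begin{align}
D^{\mathrm P}&\ge
\frac{B_{\mathrm P}}{B_{\mathrm A}+B_{\mathrm P}+2\omega}\,D^{\mathrm A}
-B_{\mathrm P}\mathcal E,\label{eq:half}\\
D^{\mathrm A}&\ge
\frac{B_{\mathrm A}}{B_{\mathrm A}+\sqrt s\,B_{\mathrm P}+(1+\sqrt s)\omega}
\,D^{\mathrm P}-B_{\mathrm A}\mathcal E.\label{eq:converse}
\end{align}
\end{theorem}

For a common schedule, the two coefficients tend to $1/2$ and $1/(1+\sqrt s)$
as $\eta\to0$. If $B_{\mathrm P}=\lambda B_{\mathrm A}$, the first tends to
$\lambda/(1+\lambda)$. The constant is better when the loss does not couple
different groups.

\begin{theorem}[Separable losses]
\label{thm:separable}
Assume exact gradients and $f(W)=\sum_If_I(W_I)$, where the sum is over the
groups. Then, for every $B>0$,
\[
\DP(B)\ge\bigl(1-\tfrac12e^{-3/2}\bigr)\DA(B)-2d\epsilon B.
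\]
\end{theorem}

With noise, it suffices that the noise levels within a group are comparable.
The true gradients and the curvatures may differ arbitrarily.

\begin{theorem}[Noisy gradients]
\label{thm:noise}
Let $\rho\ge1$, and suppose $|\sigma|_I\le\rho\,\sigma_i$ for every group $I$
and every $i\in I$. Then, for every $B>0$ and $\epsilon>0$,
\[
\DP(B)\ge\max\Bigl\{\frac3{4\rho+5},\ \frac1{\rho+5/2}\Bigr\}\,\DA(B).
\]
\end{theorem}

This bound has no additive error. Equal noise levels within each group give
the factor $1/3$. All proofs are in Appendix~\ref{app:proofs}.

\section{Worst-Case Examples}

We now show how far each guarantee can be improved. The stabilizer
$\epsilon>0$ is arbitrary and fixed.

\subsection{Logistic Regression}

\paragraph{Setup.}
A \emph{logistic loss with $n+1$ examples} is a function
$f(W)=\sum_{k=0}^n\log(1+e^{\mu_k(W)})$ with linear forms $\mu_k$. It is
nonnegative, convex and smooth, and its gradient is bounded. With exact
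gradients it satisfies all assumptions of Theorem~3.1 and Corollary~3.2 of
\citet{adampm}.

\begin{theorem}[Sharpness of the comparison]
\label{thm:logistic}
Let $\alpha,\delta\in(0,1)$ and $\Lambda\ge1$, and let $n>\Lambda$ be an
integer. Assume exact gradients and a partition with at least $n+1$ groups,
one of which has at least two coordinates.
\begin{enumerate}
\item[(a)] There are a logistic loss with $n+1$ examples and an initial point
such that $\DA(1)\ge1/\alpha$ and
\[
\DP(\lambda)\le\Bigl(\frac{\lambda}{1+\lambda-\Lambda/n}+\alpha\Bigr)\DA(1)
\qquad\text{for all }\lambda\in[0,\Lambda].
\]
For any decay rates, every run of either optimizer with budget at most
$\Lambda$ and sufficiently small peak is $\delta$-similar. If $\Lambda=1$,
then in addition
\[
f(w^{\mathrm A}(1))\le\alpha f(W_1),\qquad
f(w^{\mathrm P}(1))\ge\frac{n-1}{2n-1}f(W_1).
\]
\item[(b)] If all groups have size $s\ge2$, there are another such loss and
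initial point with $\DP(1)\ge1/\alpha$ and
\[
\DA(1)\le\Bigl(\frac1{1+(1-1/n)\sqrt s}+\alpha\Bigr)\DP(1).
\]
\end{enumerate}
\end{theorem}

\paragraph{Result analysis.}
For fixed $n$, letting $\alpha\to0$ makes the progress arbitrarily large in a
fixed dimension, so the term $d\epsilon$ is negligible. Letting $n\to\infty$
then shows that all three limiting coefficients of Theorem~\ref{thm:half} are
optimal. With a common schedule, Adam removes almost all of the loss while
AdamPM leaves almost half. The partition in (a) may consist of one pair and
$n$ singletons. Thus selective pooling, which \citet{adampm} leave unexplored,
has the same worst-case factor as soon as one prescribed pair is pooled.

\paragraph{Training dynamics.}
The loss has a pooled block $x$ and variables $y_1,\dots,y_n$ that start at
$1$. Adam moves every $y_k$ to $0$ at unit speed. At first only $y_1$ has a
large gradient, but normalization makes the small gradients of the others
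equally effective. Pooling slightly changes the direction in which $x$ moves.
This activates one example, which reverses the signs of the small gradients.
Under AdamPM, each $y_k$ then moves away from $0$ until it becomes the variable
that determines the loss. At time $t$ that variable is at distance about $1+t$
from $0$, and the loss decays only like $1/(1+t)$.

\subsection{Separable Losses}

\begin{theorem}[Sharpness for separable losses]
\label{thm:spiral}
Assume exact gradients and a group $I$ with $|I|\ge5$. For every $\alpha>0$
there are a nonnegative, smooth, Lipschitz convex loss depending only on
$W_I$, and an initial point, such that $\DA(1)\ge1/\alpha$ and
\[
\DP(1)\le\bigl(1-\tfrac12e^{-3/2}+\alpha\bigr)\DA(1).
\]
\end{theorem}

\paragraph{Result analysis.}
In the limit of this construction, Adam follows a straight line, while AdamPM
follows the involute of a circle and then a segment. Separability over groups
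is an idealized form of the Hessian structure that guides Adam-mini. For
$s\ge5$, the worst-case share of progress lost to pooling is therefore about
$11\%$ when the groups match that structure exactly, and $50\%$ when they
ignore it.

\subsection{Unequal Noise Levels}

\paragraph{Setup.}
Take one group of two coordinates, and let $f(W)$ be the first coordinate of
$W$. The loss can be flattened outside the region that the flows reach, which
makes it bounded below. Let the noise have independent entries $\pm\sigma_i$,
with $\sigma_2^2=(2\rho^2-1)\sigma_1^2$. Then $|\sigma|_I=\rho\sigma_1$.

\paragraph{Result analysis.}
Both flows have constant velocity, and Eq.~\ref{eq:flow} gives
\[
\frac{\DP(B)}{\DA(B)}
=\frac{\sqrt{1+\sigma_1^2}+\epsilon}{\sqrt{1/2+\rho^2\sigma_1^2}+\epsilon}
\longrightarrow\frac1\rho\qquad(\sigma_1\to\infty).
\]
Together with Theorem~\ref{thm:noise}, this places the supremum of $\DA/\DP$
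in $[\rho,\,\rho+5/2]$.

\section{Conclusion}

We determined what can be guaranteed when AdamPM inherits Adam's schedule on a
smooth Lipschitz convex loss with small steps. With exact gradients, and up to
a stabilizer term, it keeps at least half of Adam's progress. No degree of
local similarity $\delta>0$ improves this constant. The guarantee does depend
on whether the loss couples different groups and on how much the noise level
varies within a group.

\paragraph{Limitations.}
Our examples use features of very different scales and chosen initial points.
They limit what can be proved and do not contradict the experiments of
\citet{adampm}. The error in Theorem~\ref{thm:half} is useful only for small
steps. Theorem~\ref{thm:noise} assumes variances that do not depend on the
iterate, and its best constant is determined only asymptotically in $\rho$. We
do not treat nonconvex losses or weight decay, and we do not know the sharp
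constant for quadratic losses.

\appendix

\section{Lemmas and Proofs}
\label{app:proofs}

Lemma~\ref{lem:speed} follows the argument of \citet{xieli}, with groups, bias
correction and warmup added. The recursion in Appendix~\ref{app:half} is that
of \citet{zhangyu}. We prove both in the form that we need.

\subsection{Setup and notation}

For a partition $\mathcal G$, define
\[
\|x\|_{\mathcal G}=\max_I|x|_I,\qquad \|g\|_*=\sum_I|I|\,|g|_I.
\]
Then $\ip gx\le\|g\|_*\|x\|_{\mathcal G}$ and
$\|x\|_{\mathcal G}\le\|x\|_\infty\le\sqrt s\,\|x\|_{\mathcal G}$.

The bias-corrected moments are averages with weights
$q^\beta_{t,j}=(1-\beta)\beta^{t-j}/(1-\beta^t)$, $1\le j\le t$. Under these
weights, the lag $t-j$ is a geometric variable conditioned to be less than
$t$. It is stochastically smaller than the unconditioned variable, so
\begin{equation}
\sum_jq^\beta_{t,j}(t-j)\le\frac1{1-\beta},\qquad
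\sum_jq^\beta_{t,j}(t-j)^2\le\frac2{(1-\beta)^2}.
\label{eq:lags}
\end{equation}
We also use $q^\beta_{t,j}\le\beta^{t-j}$ and
$q^\beta_{t,j}\le q^\beta_{t,t}=1-\beta+\beta^t/\sum_{r=0}^{t-1}\beta^r
\le1-\beta+1/t$.

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
The constants in $O(\cdot)$ below do not depend on $\beta_2$ or on the
schedule. Set
\[
v(W)=P\bigl(\nabla f(W)^{\odot2}+\sigma^{\odot2}\bigr),\qquad
H(W)=\operatorname{diag}\bigl(1/(v(W)^{1/2}+\epsilon)\bigr).
\]
Both are bounded and Lipschitz. For $H$, this holds because each entry of
$v(W)^{1/2}$ is a seminorm of $(\nabla f(W),\sigma)$. Let $H_t$ be the matrix
formed in the same way from $\widehat V_t$. The gradients are bounded and
$\epsilon>0$, so every step has length $O(\eta)$.

The variables $\zeta_j=P(G_j^{\odot2})-v(W_j)$ are bounded martingale
differences, and
\[
\widehat V_t-v(W_t)
=\sum_jq^{\beta_2}_{t,j}\bigl(v(W_j)-v(W_t)\bigr)+\sum_jq^{\beta_2}_{t,j}\zeta_j.
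\]
The first sum is $O(\eta/(1-\beta_2))$ by Eq.~\ref{eq:lags}. The second has
mean square $O(1-\beta_2+1/t)$. Using $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, we get
\begin{equation}
\E\|H_t-H(W_t)\|
=O\Bigl(\sqrt{\eta/(1-\beta_2)}+(1-\beta_2)^{1/4}+t^{-1/4}\Bigr).
\label{eq:precond}
\end{equation}
With exact gradients $\zeta_j=0$, and only the first term occurs. Moreover
$\sum_t\eta_tt^{-1/4}\le k\eta+Bk^{-1/4}$ for every integer $k\ge1$, so this
sum tends to zero with $\eta$.

Equation~\ref{eq:lags} also gives
\[
H(W_t)\widehat M_t
=H(W_t)\nabla f(W_t)+\sum_jq^{\beta_1}_{t,j}H(W_j)\xi_j+O(\eta).
\]
Multiply by $\eta_t$ and sum over $t\le n$. The noise terms become
$\sum_jc_jH(W_j)\xi_j$, with deterministic $0\le c_j\le\eta/(1-\beta_1)$ and
$\sum_jc_j\le B$. This martingale sum has mean square $O(\eta)$. Hence
\[
W_{n+1}=W_1-\sum_{t\le n}\eta_tH(W_t)\nabla f(W_t)+R_n,\qquad
\max_n\E\|R_n\|_2\le O\bigl((1-\beta_2)^{1/4}\bigr)+o(1),
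\]
and only the $o(1)$ term remains for exact gradients. The points $w(\tau_t)$
satisfy the same recursion with remainder $O(\eta)$. Since $H\nabla f$ is
Lipschitz, the discrete Gr\"onwall inequality completes the proof.
\end{proof}

\subsection{Speed and descent bounds}

The next two lemmas assume exact gradients, $\beta_1\le\beta_2$, and a unimodal
schedule with peak at most $\eta$. They hold for every partition, and so for
both optimizers.

\begin{lemma}
\label{lem:speed}
For all $t$ and $n$, $\|U_t\|_{\mathcal G}\le\sqrt\nu$ and
$\|W_{n+1}-W_1\|_{\mathcal G}\le\sum_{t\le n}\eta_t+\omega$.
\end{lemma}

\begin{proof}
Fix a group $I$ and regard $V_t$ as its common scalar value, with $V_t=0$ for
$t\le0$. Set
\[
S_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}|G_j|_I^2,\qquad
\epsilon_1=(1-\beta_1)\epsilon^2.
\]
Jensen's inequality gives $|\widehat M_t|_I^2\le S_t/(1-\beta_1^t)$. Since
$1-\beta_1^t\ge\max\{1-\beta_2^t,\,1-\beta_1\}$, we obtain
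$|U_t|_I^2\le S_t/(V_t+\epsilon_1)$. Substituting
$|G_j|_I^2=\nu(V_j-\beta_2V_{j-1})$ yields
\[
S_t=V_t+A\sum_{k\ge1}\pi_k(V_t-V_{t-k}),\qquad
A=\nu(\beta_2-\beta_1),\quad \pi_k=(1-\beta_1)\beta_1^{k-1}.
\]
Thus $S_t\le(1+A)V_t\le\nu V_t$, which proves the first claim.

Let $\phi_t=\log(1+V_t/\epsilon_1)$. Then
$0\le\phi_t\le\Phi:=\log(1+\nu C^2/\epsilon^2)$. The inequalities
$1-e^{-x}\le x$ and $x\le(1+x^2)/2$ give
\[
|U_t|_I\le1+\frac A2\sum_{k\ge1}\pi_k(\phi_t-\phi_{t-k}).
\]
Redefine $\eta_t=0$ for $t>n$. Unimodality implies
$\sum_t(\eta_t-\eta_{t+1})_+\le\eta$, and so
\[
\sum_{t\le n}\eta_t(\phi_t-\phi_{t-k})
=\sum_{t\le n}\phi_t(\eta_t-\eta_{t+k})\le k\eta\Phi.
\]
Finally, $A\sum_kk\pi_k=A/(1-\beta_1)\le\nu$. Therefore
$\sum_{t\le n}\eta_t|U_t|_I\le\sum_{t\le n}\eta_t+\omega$.
\end{proof}

\begin{lemma}
\label{lem:descent}
For all $t$, $f(W_{t+1})\le f(W_t)-\eta_t\|G_t\|_*+\eta_t\mathcal E$.
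\end{lemma}

\begin{proof}
Define
\[
e_I=|\widehat M_t-G_t|_I,\qquad
e_I'=\Bigl(\sum_jq^{\beta_2}_{t,j}|G_j-G_t|_I^2\Bigr)^{1/2}.
\]
On $I$, the triangle inequality gives $\widehat V_t^{1/2}\le|G_t|_I+e_I'$.
Using $|U_t|_I\le\sqrt\nu$ and $x^2/y\ge2x-y$,
\[
\ip{G_t}{U_t}_I
\ge\frac{|\widehat M_t|_I^2}{\widehat V_t^{1/2}+\epsilon}-\sqrt\nu\,e_I
\ge|G_t|_I-3\sqrt\nu\,e_I-e_I'-\epsilon.
\]
Lemma~\ref{lem:speed} and smoothness imply
$\|G_j-G_t\|_2\le L\eta\sqrt{\nu d}\,(t-j)$. By Cauchy--Schwarz and
Eq.~\ref{eq:lags},
\[
\sum_I|I|\,e_I\le\nu^{3/2}L\eta d,\qquad
\sum_I|I|\,e_I'\le\sqrt2\,\nu^{3/2}L\eta d.
\]
Insert these bounds into
$f(W_{t+1})\le f(W_t)-\eta_t\ip{G_t}{U_t}+\frac12L\eta_t^2\nu d$, and use
$3+\sqrt2+\frac12<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}
\label{app:half}

\begin{proof}
Consider a run with partition $\mathcal G$ and budget $B$. Let $Z$ be any
point with $\|Z-W_1\|_{\mathcal G}\le R$. Put $\Delta_t=f(W_t)-f(Z)$ and
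$R_t=R+\omega+\sum_{j<t}\eta_j$. Convexity and Lemma~\ref{lem:speed} give
\[
\Delta_t\le\|G_t\|_*\|W_t-Z\|_{\mathcal G}\le\|G_t\|_*R_{t+1}.
\]
Lemma~\ref{lem:descent} then gives
$\Delta_{t+1}\le(1-\eta_t/R_{t+1})\Delta_t+\eta_t\mathcal E$, that is,
\[
R_{t+1}\Delta_{t+1}\le R_t\Delta_t+\eta_tR_{t+1}\mathcal E.
\]
Summing yields $\Delta_{T+1}\le\Delta_1R_1/R_{T+1}+B\mathcal E$. Equivalently,
\[
f(W_1)-f(W_{T+1})\ge\frac{B}{R+\omega+B}\bigl(f(W_1)-f(Z)\bigr)-B\mathcal E.
\]
For Eq.~\ref{eq:half}, apply this to AdamPM with Adam's last iterate as $Z$.
Lemma~\ref{lem:speed} for Adam allows $R=B_{\mathrm A}+\omega$. For
Eq.~\ref{eq:converse}, apply it to Adam with AdamPM's last iterate as $Z$. The
norm is now $\|\cdot\|_\infty$, and we may take
$R=\sqrt s\,(B_{\mathrm P}+\omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separable}}

\begin{proof}
Define the decreasing $C^1$ function
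\[
\Psi(\lambda)=
\begin{cases}
1-\lambda,&0\le\lambda\le\frac12,\\
\frac12e^{1/2-2\lambda^2},&\lambda\ge\frac12.
\end{cases}
\]
On the two ranges, $\psi=-\Psi'/\Psi$ equals $1/(1-\lambda)$ and $4\lambda$.
These are the reciprocals of $\max_{0\le u\le1}u(1-\lambda u)$. Hence
\begin{equation}
\psi(\lambda)(1-\lambda u)\le1/u\qquad(0<u\le1).
\label{eq:psi}
\end{equation}

Both flows decouple over the groups, so it suffices to treat one group $I$ and
add the results. Let $Z=w^{\mathrm A}(B)$ and $w=w^{\mathrm P}$, and set
\[
\Delta=f(w)-f(Z),\qquad r=|w-Z|_I,\qquad
\gamma=|\nabla f(w)|_I,\qquad v=\frac\gamma{\gamma+\epsilon}.
\]
Then $r(0)\le B$ and $\Delta(0)=\DA(B)\ge0$. If $\Delta(B)\le0$, the claim is
immediate. Otherwise $\Delta>0$ on $[0,B]$, since $\Delta$ is nonincreasing.
By convexity, $r$ and $\gamma$ are then positive, the cosine
$\theta=\ip{\nabla f(w)}{w-Z}_I/(\gamma r)$ lies in $(0,1]$, and
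$\Delta\le|I|\gamma r\theta$.

The flow satisfies $\dot\Delta=-|I|\gamma v$ and $\dot r=-\theta v$. Put
$\lambda=(B-\tau)/r$, so that $\dot\lambda=-(1-\lambda\theta v)/r$.
Equation~\ref{eq:psi} with $u=\theta v$ gives
\[
\frac{d}{d\tau}\bigl[\Delta\Psi(\lambda)\bigr]
=\Psi(\lambda)\Bigl[-|I|\gamma v+\frac\Delta r\psi(\lambda)(1-\lambda\theta v)\Bigr]
\le|I|\gamma\Bigl(\frac1v-v\Bigr)\le2|I|\epsilon.
\]
Since $\lambda(0)\ge1$ and $\lambda(B)=0$, integration gives
$\Delta(B)\le\Psi(1)\Delta(0)+2|I|\epsilon B$. Finally,
$\Psi(1)=\frac12e^{-3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
For scalars $\varsigma,u\ge0$, write
$\varphi_\varsigma(u)=\sqrt{u^2+\varsigma^2}+\epsilon$ and
$Q_\varsigma(u)=u^2/\varphi_\varsigma(u)$. Along the two flows,
\[
\frac{d\DA}{d\tau}=\sum_iQ_{\sigma_i}\bigl(|\partial_if(w^{\mathrm A})|\bigr),\qquad
\frac{d\DP}{d\tau}=\sum_I|I|\,Q_{|\sigma|_I}\bigl(|\nabla f(w^{\mathrm P})|_I\bigr).
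\]
We need three inequalities. First, for $u,a\ge0$,
\begin{equation}
\frac{ua}{\varphi_\varsigma(a)}\le Q_\varsigma(u)+\frac14Q_\varsigma(a).
\label{eq:young}
\end{equation}
If $u\ge a$, this holds because $a/\varphi_\varsigma(a)$ is increasing. If
$u\le a$, it follows from $ua-a^2/4\le u^2$ and
$\varphi_\varsigma(u)\le\varphi_\varsigma(a)$.

Second, let $1\le m\le\min\{\rho,2\}$ and $i\in I$. The hypothesis gives
\[
m\varphi_{\sigma_i}(u/m)=\sqrt{u^2+m^2\sigma_i^2}+m\epsilon
\ge\frac m\rho\,\varphi_{|\sigma|_I}(u).
\]
Applying Eq.~\ref{eq:young} at $u/m$ and multiplying by $m$ therefore yields
\begin{equation}
\frac{ua}{\varphi_{\sigma_i}(a)}
\le\frac\rho mQ_{|\sigma|_I}(u)+\frac m4Q_{\sigma_i}(a).
\label{eq:young2}
\end{equation}

Third, $v\mapsto Q_\varsigma(\sqrt v)$ is concave. With
$y=\sqrt{v+\varsigma^2}$, its derivative is
$(y+2\epsilon)/(2(y+\epsilon)^2)+\varsigma^2/(2y(y+\epsilon)^2)$, which
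decreases in $y$. Jensen's inequality gives
\begin{equation}
\sum_{i\in I}Q_{|\sigma|_I}(|g_i|)\le|I|\,Q_{|\sigma|_I}(|g|_I).
\label{eq:jensen}
\end{equation}

Now write $D(\tau)=\DP(\tau)$, fix $\tau$, and let
$g=\nabla f(w^{\mathrm P}(\tau))$. Express $W_1-w^{\mathrm A}(B)$ as an
integral along Adam's flow. Equations~\ref{eq:young2} and~\ref{eq:jensen},
with $u=|g_i|$, give
\[
\ip g{W_1-w^{\mathrm A}(B)}\le\frac{\rho B}m\dot D(\tau)+\frac m4\DA(B).
\]
In the same way, Cauchy--Schwarz in each group and Eq.~\ref{eq:young}, with
$u=|g|_I$, give
\[
\ip g{w^{\mathrm P}(\tau)-W_1}\le\tau\dot D(\tau)+\frac14D(\tau).
\]
By convexity, the two left-hand sides add up to at least $\DA(B)-D(\tau)$. Thus
\[
\Bigl(\frac{\rho B}m+\tau\Bigr)\dot D(\tau)+\frac54D(\tau)
\ge\Bigl(1-\frac m4\Bigr)\DA(B).
\]
Multiply by $(\rho B/m+\tau)^{1/4}$ and integrate over $[0,B]$. With
$(1+x)^{5/4}\ge1+5x/4$, we obtain
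\[
D(B)\ge\frac{4-m}5\Bigl[1-\Bigl(1+\frac m\rho\Bigr)^{-5/4}\Bigr]\DA(B)
\ge\frac{m(4-m)}{4\rho+5m}\DA(B).
\]
The choice $m=1$ gives $3/(4\rho+5)$. For $\rho\ge2$, the choice $m=2$ gives
$1/(\rho+5/2)$. For $\rho<2$, the first constant is the larger one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logistic}}

One construction proves both parts. In (a) we call Adam the \emph{fast}
optimizer and AdamPM the \emph{slow} one. In (b) the roles are exchanged, and
we set $\Lambda=1$.

\paragraph{Construction.}
Choose groups $I_0,\dots,I_n$ with $|I_0|\ge2$, and let $x=W_{I_0}$. Let
$\mathbf e_1,\mathbf e_2$ be the first two basis vectors of $\R^{I_0}$, and put
$\delta'=\delta/3$. Define the variables $y_1,\dots,y_n$ and the vectors
$b,c,v\in\R^{I_0}$ as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Part & $y_k$ & $b$ & $c$ & $v$\\
\midrule
(a) & mean of $W_{I_k}$ & $\one+\delta'(\mathbf e_1-\mathbf e_2)$
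 & $\frac{\delta'}2(\mathbf e_2-\mathbf e_1)$ & $\one$\\[2pt]
(b) & (first entry of $W_{I_k}$)$/\sqrt s$ & $\one+\mathbf e_1$
 & $\frac14\mathbf e_1-\frac12\mathbf e_2$ & $b$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $\ip cv=0$. Let $h=\Lambda/n<1$, and set
\[
t_k=(k-1)h,\qquad a_k=\frac{1-h}{(1+t_k)(1+t_k-h)}.
\]
Then $1=a_1>a_2>\dots>a_n>0$. For a large parameter $N$, let
$f_N=\sum_{k=0}^n\log(1+e^{\mu_k})$, where
\begin{align*}
\mu_0&=N^2\ip cx-2N\textstyle\sum_{j=1}^ny_j,\\
\mu_1&=N^3y_1+N^2\ip bx+N\textstyle\sum_{j=1}^ny_j,\\
\mu_k&=N^3(a_ky_k-a_{k-1}y_{k-1})+2Ny_{k-1},\qquad 2\le k\le n.
\end{align*}
Start from $y_k=1$ and $x=N\kappa v/\ip bv$, where $\kappa=\Lambda-1+\alpha$.
We study both flows for $0\le\tau\le\Lambda$ as $N\to\infty$, with all other
parameters fixed.

Write $p_k=1/(1+e^{-\mu_k})$ and $p_{n+1}=0$. Differentiation gives
\begin{align}
\nabla_xf_N&=N^2(p_1b+p_0c),\label{eq:gradx}\\
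g_k:=\partial f_N/\partial y_k&=N^3a_k(p_k-p_{k+1})+N(p_1-2p_0+2p_{k+1}).
\label{eq:grady}
\end{align}
Substituting into Eq.~\ref{eq:flow}, we find
\begin{equation}
\frac{dy_k}{d\tau}=-\gamma\,\frac{g_k}{|g_k|+\epsilon_k}.
\label{eq:ydot}
\end{equation}
In (a), $\gamma=1$ and $\epsilon_k=|I_k|\epsilon$ for both optimizers. In (b),
$(\gamma,\epsilon_k)$ equals $(1,s\epsilon)$ for AdamPM and
$(s^{-1/2},\sqrt s\,\epsilon)$ for Adam. In particular $y_1\ge1-\Lambda$. The
displacement of $x$ is $O(1)$, so $\mu_1=N^3(y_1+\kappa)+O(N^2)$. For large $N$
this gives
\begin{equation}
\mu_1\ge\alpha N^3/2\quad\text{along both flows.}
\label{eq:active}
\end{equation}

\begin{lemma}
\label{lem:switch}
There is a constant $c_*>0$ such that, for large $N$, the slow flow has
$\ip c{x(\tau)}\ge c_*\tau$ and the fast flow has
$\ip c{x(\tau)}\le O(N^{-2})$.
\end{lemma}

\begin{proof}
Initially $\ip cx=0$. By Eq.~\ref{eq:active}, $p_1\to1$ uniformly, so every
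entry of $p_1b+p_0c$ lies in $[1/4,3]$. By Eq.~\ref{eq:gradx}, Adam has
$\dot x=-\one+O(N^{-2})$. AdamPM has $\dot x=-\chi\,(p_1b+p_0c)$, where the
scalar $\chi$ lies between two positive constants.

In (a), $\ip c{\dot x}$ equals $O(N^{-2})$ for Adam and
$\chi\delta'^2(p_1-p_0/2)$ for AdamPM. In (b), it equals $\frac14+O(N^{-2})$
for Adam and $-\chi p_0\|c\|_2^2\le0$ for AdamPM. Integration proves the claim.
\end{proof}

Measure time by $t=\gamma\tau$. By Eq.~\ref{eq:ydot}, each $y_k$ is
$1$-Lipschitz in $t$. Hence every sequence $N\to\infty$ has a subsequence along
which $y$ converges uniformly. The next lemma identifies all such limits, and
so proves uniform convergence.

\begin{lemma}
\label{lem:paths}
Every limit of the fast flow satisfies $y_k(t)=1-t$ on $[0,1]$. Every limit of
the slow flow satisfies $y_k(t)=1+t_k-|t-t_k|$ on $[0,\gamma\Lambda]$.
\end{lemma}

\begin{proof}
For a limit path, set $\ell_1=y_1+\kappa>0$ and
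$\ell_k=a_ky_k-a_{k-1}y_{k-1}$ for $k\ge2$. Along the subsequence,
$\mu_k/N^3\to\ell_k$ uniformly. On a compact interval where $\ell_k>0$, the
quantity $1-p_k$ is therefore exponentially small in $N^3$. On one where
$\ell_k<0$, the same is true of $p_k$.

\emph{Fast flow.}
Let $t_*\le1$ be the largest time up to which $y(t)=(1-t)\one$, and suppose
$t_*<1$. At $t_*$, and hence on a compact interval $[t_*,t_*']$ with
$t_*'>t_*$, we have $\sum_jy_j>0$ and $\ell_k<0$ for all $k\ge2$. By
Lemma~\ref{lem:switch}, $\mu_0\le O(1)-2N\sum_jy_j\to-\infty$ on this interval,
so $p_0\to0$. Equation~\ref{eq:grady} gives $g_k\ge N-o(N)$ for every $k$. The
limit thus has $\dot y=-\one$ on $[t_*,t_*']$, which contradicts the choice of
$t_*$.

\emph{Slow flow.}
By Lemma~\ref{lem:switch}, $\mu_0\ge c_*\tau N^2-O(N)$. Hence $p_0\to1$
uniformly on compact intervals that exclude $0$. On these intervals,
\[
g_k=N^3a_k(p_k-p_{k+1})+N(2p_{k+1}-1)+o(N).
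\]
The main term is affine in $p_{k+1}\in[0,1]$. Where $\ell_k>0$, its values at
the two endpoints are $N^3a_k-N$ and $N$, up to $o(1)$. Where $\ell_k<0$, they
are $-N$ and $N-N^3a_k$. Thus $g_k\ge N/2$ in the first case and $g_k\le-N/2$
in the second. The limit therefore obeys
\begin{equation}
\dot y_k=-\operatorname{sign}(\ell_k)\qquad\text{wherever }t>0\text{ and }\ell_k\ne0.
\label{eq:sign}
\end{equation}

We conclude by induction on $k$. Since $\ell_1>0$, we have $y_1=1-t$. Let
$k\ge2$, and assume the formula for $y_{k-1}$. Because $\ell_k(0)<0$,
Eq.~\ref{eq:sign} gives $y_k=1+t$ until $\ell_k$ first vanishes. The function
$a_k(1+t)-a_{k-1}y_{k-1}(t)$ is negative on $[0,t_{k-1}]$ and strictly
increasing afterwards. It vanishes at $t_k$, because
\[
a_k(1+t_k)=\frac{1-h}{1+t_{k-1}}=a_{k-1}(1+t_{k-1}-h).
\]
For $t>t_k$, the bound $|\dot y_k|\le1$ gives $\dot\ell_k\ge a_{k-1}-a_k>0$
almost everywhere. So $\ell_k>0$ and $\dot y_k=-1$ for all $t>t_k$.
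\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Along both flows $\mu_0=O(N^2)$. Hence, uniformly in time,
\[
\frac{f_N}{N^3}\longrightarrow\kappa+y_1+\sum_{k\ge2}(\ell_k)_+.
\]
The limit equals $\kappa+1$ initially. For the fast flow it equals $\kappa$ at
time $1$, so the progress divided by $N^3$ tends to $1$.

For the slow flow and $t\in[t_k,t_{k+1}]$, we have $\ell_j\ge0$ for $j\le k$
and $\ell_j\le0$ for $j>k$. The sum telescopes, and the limit equals
$\kappa+a_ky_k(t)$. On $[t_k,t_{k+1}]$, the affine function $a_k(1+2t_k-t)$
agrees with the convex function $(1-h)/(1-h+t)$ at both endpoints, so it lies
above that function. The limiting progress divided by $N^3$ is thus at most
\begin{equation}
1-\frac{1-h}{1-h+t}=\frac{t}{1+t-h}.
\label{eq:slow}
\end{equation}
Take $t=\lambda$ for (a), take $t=s^{-1/2}$ and $h=1/n$ for (b), and choose $N$
large. This proves the bounds on progress.

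Suppose $\Lambda=1$ in (a), so that $\kappa=\alpha$. Adam's final loss divided
by the initial loss tends to $\alpha/(1+\alpha)<\alpha$. By Eq.~\ref{eq:slow},
the corresponding limit for AdamPM is at least
$1-\frac{n}{(2n-1)(1+\alpha)}>\frac{n-1}{2n-1}$.

It remains to prove similarity in (a). Fix $N$. By Eq.~\ref{eq:active} and
Lemma~\ref{lem:flow}, every iterate has $p_1\ge1/2$ once the peak is small
enough. In each group other than $I_0$, all gradient entries are equal, so
pooling changes nothing. On $I_0$ the gradient is
\[
N^2\bigl[p_1\one+\delta'(p_1-p_0/2)(\mathbf e_1-\mathbf e_2)\bigr],
\]
and its entries lie between $(1-\delta')N^2p_1$ and $(1+\delta')N^2p_1$. The
pooled and unpooled values of $\widehat V_t^{1/2}$ therefore lie between
$1-\delta'$ and $1+\delta'$ times a common positive number. The ratio of the
preconditioners lies in
$\bigl[\frac{1-\delta'}{1+\delta'},\frac{1+\delta'}{1-\delta'}\bigr]
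\subset[1-\delta,1+\delta]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spiral}}

\begin{proof}
We begin in the Euclidean plane. For $0\le k\le\sqrt3$, let
$u_k=(\cos k,\sin k)$ and $u_k^\perp=(-\sin k,\cos k)$. Define
\[
g_k=2e^{(k^2-3)/2}u_k,\qquad x_k=\tfrac12(u_k-ku_k^\perp),\qquad
F(x)=\max\Bigl\{0,\max_{0\le k\le\sqrt3}\ip{g_k}x\Bigr\}.
\]
The function $F$ is convex, Lipschitz and positively homogeneous.

Suppose $F(x)>0$. Since $\sqrt3<\pi$, the set of $k$ with $\ip{u_k}x>0$ is an
interval. On it, the first two derivatives of $k\mapsto\log\ip{g_k}x$ are
\[
k+\frac{\ip{u_k^\perp}x}{\ip{u_k}x}\qquad\text{and}\qquad
-\frac{\ip{u_k^\perp}x^2}{\ip{u_k}x^2}.
\]
The second derivative vanishes at no more than one point, so the maximizing
$k$ is unique. Hence $F$ is $C^1$ on $\{F>0\}$. At $x=x_k$, the first
derivative vanishes at $k$. It follows that $\nabla F(ax_k)=g_k$ for all
$a>0$, and that $F(x_k)=e^{(k^2-3)/2}$.

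Since $dx_k/dk=\frac k2u_k$, unit-speed steepest descent from $x_{\sqrt3}$
follows the curve $x_k$ with $k$ decreasing. It reaches $x_0=(\frac12,0)$ after
length $\int_0^{\sqrt3}\frac k2\,dk=\frac34$. It then moves straight toward the
origin and is at $(\frac14,0)$ at time $1$. During this time $F$ falls from $1$
to $\frac12e^{-3/2}$. The descent path is unique, because it is a time change
of the gradient flow of a convex function.

Now equip $\R^I$ with $\ip\cdot\cdot_I$. A coordinate vector has cosine
$|I|^{-1/2}<\frac12$ with $\one$. By continuity there is a vector $u$ with
strictly positive entries, $|u|_I=1$ and $\ip u\one_I=\frac12$. We also have
$\|x_{\sqrt3}\|_2=1$ and $\ip{u_{\sqrt3}}{x_{\sqrt3}}=\frac12$. We may thus
identify the plane isometrically with the span of $\one$ and $u$, so that
$x_{\sqrt3}=\one$ and $u_{\sqrt3}=u$. Extend $F$ to $\R^I$ by orthogonal
projection.

Let $f_N$ be $N$ times the convolution of $F$ with a smooth probability density
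supported in the ball of radius $1/N$, and start at $\one$. Each $f_N$ is
nonnegative, smooth, Lipschitz and convex. Moreover $f_N/N\to F$ uniformly, and
$\nabla f_N/N\to\nabla F\ne0$ locally uniformly on $\{F>0\}$. The flows have
bounded speed, so they converge uniformly along subsequences.

While it stays in $\{F>0\}$, every limit of the AdamPM flow is a unit-speed
steepest descent path for $F$. It is therefore the path found above. Near each
point $a\one$ with $a>0$, all entries of $\nabla F$ are strictly positive. So
every limit of the Adam flow equals $(1-\tau)\one$ on $[0,1]$. Consequently
$\DA(1)/N\to1$ and $\DP(1)/N\to1-\frac12e^{-3/2}$. A sufficiently large $N$
proves the theorem.
\end{proof}

\end{document}
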